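# Almost Global, Collision-Free Spontaneous-Ordering Platoons of Small Anonymous Robots on Simple Closed Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a platoon can order itself without identifiers, memory, communication or a leader. The robots are balls of diameter $r$ with single-integrator kinematics. Each knows the desired path and its own position, and senses the others within distance $R$, where the ratio $R/r\in(1,2]$ is arbitrary. The path is any $C^3$, piecewise analytic, simple closed curve of length $L$ in $\mathbb R^n$, $n\ge2$, and it may be knotted. If $r$ is small relative to the path and the gain is large, one bounded guiding-vector-field law works for every team size $N\le L/R$. The robots never collide, and from almost every collision-free configuration they converge to a single file that circulates at unit speed. No law can place more than $L/r$ robots on the path. The main step is an isoperimetric inequality for contact forces, which implies that every jam is unstable. The same inequality shows that a guiding potential with suitable pairwise repulsion brings a swarm near its target from almost every start, for robot diameters within a factor of order $\log N$ of the packing limit.

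**Index Terms.** Swarms, multi-robot systems, guiding vector fields, collision avoidance, deadlock.

## I. Introduction

Patrolling and escort missions require scattered robots to join a route and travel along it in single file. For one robot, a guiding vector field (GVF) does this by adding a converging term to a propagating term [1], [2]. For a team, GVFs can be coordinated through prescribed offsets between path parameters [3], which fix the order of the robots beforehand.

Hu, Zhang, Yao, Ding and Cao [4] asked for more. In their *spontaneous-ordering* platoon, the order should result from where the robots happen to be. They give each robot a virtual coordinate, let these coordinates repel one another, and attract them to a virtual leader. The design covers self-intersecting paths and was later extended to surfaces [5].

Two parts of that goal remain unmet. The virtual coordinates in [4] never cross, so the final order is the one in which they were initialized. Also, the law does not use the relative positions of the robots, so it does not keep their bodies apart on the way to the path. The analysis of physical collision avoidance was likewise left open in [3]. Recent work adds avoidance to formations with a prescribed order [6], or proves local stability of a platoon at a crossing [7].

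The closest earlier designs based on sensing alone are due to Hsieh, Loizou and Kumar [8] and to Hsieh, Kumar and Chaimowicz [9], for classes of planar curves. The former modulates each robot's speed according to its neighbors, and the latter adds repulsion to a shape potential. We use both ideas. Pimenta et al. [10] treat spatial curves of a special form, and [11], [12] give local results in the plane. We know of no earlier almost global result for general closed paths in $\mathbb R^n$ with a team that nearly fills the path.

The difficulty is jamming. A potential for one robot can be made free of spurious minima [13], but repelling robots can brace one another and form arches. A team that nearly fills the path has enough members to build a structure as large as the path. Low density alone does not exclude this: $N$ hard disks with radius of order $1/N$ can be locally jammed in a unit square [14].

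Our contributions are the following.

1. We give an anonymous, memoryless, communication-free law for any $C^3$, piecewise analytic, simple closed path. For small robots and large gain, it forms a collision-free platoon from almost every start whenever $N\le L/R$ (Theorem 1).
2. For a general compact target with a guiding potential, we exclude stable jams away from the target when $rN^{1/n}\log N$ is small and the repulsion is chosen suitably (Theorem 2).
3. We show that the team size is optimal up to the factor $R/r$, and that a robustly chosen order forces some exceptional initial states (Proposition 1).

The main new ingredient is Lemma 3. A robot compressed along only one direction buckles, so in a stable jam each heavily loaded robot is compressed in every direction. An optimal-transport displacement shows that a thin structure cannot carry such forces over a long distance. This step is a discrete relative of Serre's inequality for positive stress tensors [15], which follows the transport proof of the isoperimetric inequality. We localize it by De Giorgi's iteration [16]. Near the path we use the duality between stresses and expansive motions, familiar from rigidity theory [17].

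Section II formulates the problem. Section III gives the law and proves the main theorem. Section IV treats larger swarms and limitations, and Section V concludes.

We write $|\cdot|$ for the Euclidean norm and $\operatorname{sat}(v):=v/\sqrt{1+|v|^2}$ for $v\in\mathbb R^n$. The words "null" and "almost every" refer to Lebesgue measure.

## II. Preliminaries

### A. Guiding Potential and GVF

**Assumption 1.** The desired path $\mathcal P\subset\mathbb R^n$, $n\ge2$, is the image of an injective $C^3$ map $f:\mathbb R/L\mathbb Z\to\mathbb R^n$ with $|f'|=1$. It is a finite union of closed real-analytic arcs.

Regular simple closed curves given by trigonometric polynomials or by $C^3$ splines satisfy this assumption. Put $\kappa:=\max|f''|$.

**Definition 1 (Guiding potential).** Let $Z\subset\mathbb R^n$ be nonempty and compact. A subanalytic $C^2$ function $W:\mathbb R^n\to[0,\infty)$ is a *guiding potential* for $Z$ if

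1. $W^{-1}(0)=Z$, and $W(x)=|x|$ outside some ball;
2. $W$ has finitely many critical points outside $Z$, called *saddles*, and $\nabla^2W$ has a negative eigenvalue at each of them.

This is a variant of the navigation functions of [13]. Subanalyticity is used only for the Łojasiewicz inequality.

**Lemma 1.** *Under Assumption 1, $\mathcal P$ has a guiding potential that equals $\frac12\operatorname{dist}(\cdot,\mathcal P)^2$ near $\mathcal P$.*

*Proof.* See the Appendix. ∎

Fix such a $W$, and let $\mathcal T_\delta:=\{x:\operatorname{dist}(x,\mathcal P)\le\delta\}$. For $x$ near $\mathcal P$, let $f(\omega(x))$ be the nearest point of the path, and put
$$\phi:=x-f(\omega),\qquad \tau:=f'(\omega),\qquad J:=1-f''(\omega)\cdot\phi .$$
Differentiating $\phi\cdot\tau=0$ and $W=|\phi|^2/2$ gives
$$\nabla\omega=\tau/J,\qquad \nabla W=\phi,\qquad \nabla^2W=I-\tau\tau^{\mathsf T}/J. \tag{1}$$

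Fix a ratio $\varrho\in(1,2]$ and put $\varepsilon:=(\varrho-1)/100$. Choose $\delta>0$ so small that (1) and
$$\tfrac12\le J\le\tfrac32,\qquad |f'''(\omega)\cdot\phi|\le J/2 \tag{2}$$
hold on $\mathcal T_{2\delta}$. We also require $|\nabla\omega(x')-\tau(x)|\le\varepsilon$ whenever $x\in\mathcal T_\delta$ and $|x'-x|\le\delta$. For such $x,x'$, let $\sigma(x,x')$ be the increment of $\omega$ along the segment from $x$ to $x'$. Then
$$|\sigma(x,x')-\tau(x)\cdot(x'-x)|\le\varepsilon|x'-x|. \tag{3}$$

The propagating term is $T:=\psi J\tau$. Here $\psi:\mathbb R^n\to[0,1]$ is smooth, equals $1$ on $\mathcal T_{\delta/2}$, and is supported in the interior of $\mathcal T_\delta$. Note that $T\cdot\nabla W=0$. A lone robot will follow the GVF $T-\operatorname{sat}(k\nabla W)$, with gain $k>0$.

### B. Multi-Robot Path Navigation

The robots $\mathcal V=\{1,\dots,N\}$ are balls of diameter $r$ whose centers obey
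$$\dot x_i=u_i,\qquad i\in\mathcal V. \tag{4}$$
Put $d_{ij}:=|x_i-x_j|$ and $e_{ij}:=(x_i-x_j)/d_{ij}$. The collision-free configurations form the set
$$\mathcal F:=\{x\in\mathbb R^{nN}: d_{ij}>r\text{ for all }i\ne j\}.$$
The sensing radius is $R:=\varrho r$, and the neighbors of robot $i$ are $\mathcal N_i:=\{j\ne i:d_{ij}<R\}$.

### C. Spontaneous-Ordering Platoon

**Definition 2.** A solution of (4) forms a *collision-free platoon* if there are phases $\theta_i\in\mathbb R/L\mathbb Z$ such that

1. $x_i(t)-f(t+\theta_i)\to0$ for all $i$;
2. $\dot x_i(t)-f'(t+\theta_i)\to0$ for all $i$;
3. the phases are pairwise more than $r$ apart;
4. $x(t)\in\mathcal F$ for all $t\ge0$.

The *ordering* of the platoon is the cyclic order of the phases.

In contrast to [4], Claim 4) concerns the bodies of the robots. On the other hand, Claim 3) sets no upper bound on the gaps, since robots that never sense one another have no way to close up.

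### D. Problem Formulation

**Problem 1.** Find one law
$$u_i=g\big(x_i,\{x_j:j\in\mathcal N_i\}\big), \tag{5}$$
independent of $i$ and $N$, that keeps $\mathcal F$ invariant and forms a collision-free platoon from almost every point of $\mathcal F$.

The second argument in (5) is an unlabeled set, and there is no internal state. The ordering can therefore come only from the initial positions.

## III. Main Technical Results

Let $r_l:=r+l(R-r)/5$ for $l=1,\dots,4$. The repulsion range is $\ell:=r_1$ and the headway is $h:=r_3$. For an integer $m\ge2$, define
$$\alpha(d):=\Big(\frac{\ell-d}{d-r}\Big)^m\ \ (r<d<\ell),\qquad \alpha(d):=0\ \ (d\ge\ell). \tag{6}$$
Up to a constant, this is the $m$-th power of the repulsion in [4], applied to physical distance.

Choose smooth functions $\nu,\vartheta:\mathbb R\to[0,1]$ with the following properties:

- $\nu=0$ on $[-r/3,r_2]$, $\nu<1$ on $(r_2,h)$, and $\nu=1$ outside $(-2r/3,h)$;
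- $\vartheta=1$ on $[0,r_4]$ and $\vartheta=0$ on $[R,\infty)$.

Assume $R\le\delta$. The braking factor of a robot in $\mathcal T_\delta$ is
$$\beta_i:=\prod_{j\in\mathcal N_i}\Big[1-\vartheta(d_{ij})\big(1-\nu(\sigma(x_i,x_j))\big)\Big]. \tag{7}$$
It vanishes when another robot is close ahead or alongside. Put $V_i:=\beta_iT(x_i)$, with $V_i:=0$ outside $\mathcal T_\delta$. The proposed law is
$$u_i=V_i-\operatorname{sat}\Big(k\nabla W(x_i)-k\sum_{j\in\mathcal N_i}\alpha(d_{ij})e_{ij}\Big). \tag{8}$$
It has the form (5), is $C^1$ on $\mathcal F$, and satisfies $|u_i|\le5/2$.

With $U(d):=\int_d^\infty\alpha$, define the energy
$$E(x):=\sum_iW(x_i)+\sum_{i<j}U(d_{ij}). \tag{9}$$
Its sublevel sets are compact subsets of $\mathcal F$. The closed loop is $\dot x=X(x)$, where
$$X_i=V_i-\operatorname{sat}(k\nabla_iE). \tag{10}$$

Our aim is the following property.

- **P1:** No solution starting in $\mathcal F$ has a collision, and almost every such solution forms a collision-free platoon.

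We use three conditions.

- **C1:** $m=3$ and $N\le L/R$.
- **C2:** $R\le\delta$, $4R<L$, $2\kappa\ell<1$, and $3\ell(L/R)^{1/n+1/3}\le c_0$, where $c_0$ is given by Lemma 3.
- **C3:** $k\mu_0>\Lambda$, where $\mu_0$ is given by Lemma 5, and $\Lambda$ bounds the norm of the Jacobian of $V=(V_1,\dots,V_N)$ for all $N\le L/R$.

**Remark 1.** The constants $\delta$ and $c_0$ do not depend on $r$, and $1/n+1/3<1$. Hence C2 holds for all small $r$. The constants $\mu_0$ and $\Lambda$ do not depend on $k$, so C3 holds for all large $k$. Because of the saturation, the speed bound does not grow with $k$.

The proof has three steps. Step 1 shows that every jam is a strict saddle of $E$. Step 2 shows that almost no solution approaches a jam. Step 3 shows that the remaining solutions form a platoon.

### A. Step 1: Instability of Jams

A pair with $d_{ij}<\ell$ is a *contact*. Its force is $\lambda_{ij}:=\alpha(d_{ij})$, and the pressure on robot $i$ is $p_i:=\sum_j\lambda_{ij}$. A *jam* is a critical point of $E$ with $E>0$.

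At a critical point, $\nabla W(x_i)=\sum_j\lambda_{ij}e_{ij}$. Thus, for all $v_1,\dots,v_N\in\mathbb R^n$,
$$\sum_i\nabla W(x_i)\cdot v_i=\sum_{i<j}\lambda_{ij}\,e_{ij}\cdot(v_i-v_j). \tag{11}$$
If robot $i$ alone moves along a unit vector $a$, the second derivative of $E$ is
$$a^{\mathsf T}\nabla^2W(x_i)a+\sum_j\Big[|\alpha'(d_{ij})|(a\cdot e_{ij})^2-\frac{\lambda_{ij}}{d_{ij}}\big(1-(a\cdot e_{ij})^2\big)\Big]. \tag{12}$$

We first construct a bounded displacement that stretches the team in some direction at every robot.

**Lemma 2.** *For distinct points $x_1,\dots,x_q\in\mathbb R^n$, there are vectors $v_i$ with $|v_i|\le1$ and unit vectors $a_i$ such that*
$$e_{ij}\cdot(v_i-v_j)\ge q^{-1/n}\big(|a_i\cdot e_{ij}|+|a_j\cdot e_{ij}|\big),\qquad i\ne j. \tag{13}$$

*Proof.* By the existence theorem for power diagrams with prescribed volumes [18], there are numbers $b_i$ such that each cell
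$$K_i:=\{y:|y|\le1,\ y\cdot x_i-b_i\ge y\cdot x_j-b_j\text{ for all }j\}$$
has $1/q$ of the volume of the unit ball. By the isodiametric inequality, the compact convex set $K_i$ has diameter at least $2q^{-1/n}$. It therefore contains a segment with endpoints $v_i\pm q^{-1/n}a_i$, where $|a_i|=1$.

For $y\in K_i$ and $y'\in K_j$, adding the defining inequalities gives $(y-y')\cdot e_{ij}\ge0$. Choosing the endpoints that minimize the left side gives (13). ∎

The next lemma applies to any compact target.

**Lemma 3.** *Let $W$ be a guiding potential for $Z$, let $\delta>0$, and let $\varrho\in(1,2]$. There is $c_0=c_0(W,\delta,\varrho)>0$ with the following property. If $m\ge2$ and*
$$m\,\ell\,N^{1/n+1/m}\le c_0, \tag{14}$$
*then at every critical point of $E$ with $\nabla^2E\succeq0$, all robots are at distance less than $\delta$ from $Z$.*

*Proof.* Shrink $\delta\le1$ so that the $\delta$-neighborhoods of $Z$ and of the individual saddles are more than $\delta$ apart. Shrink it further so that, on the neighborhood of each saddle, $\nabla^2W$ is negative in some fixed direction. We take $c_0\le\delta$, so that $\ell\le\delta$.

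Let $M\ge1$ bound $|\nabla W|$ and $\|\nabla^2W\|$. The constants $C$ below depend only on $W,\delta,\varrho$. By volume comparison, each robot has at most $5^n$ contacts.

*(a) Bound on the forces.* Fix a contact $\{i,j\}$. In (11), displace by $e_{ij}$ all robots strictly on the side of $x_i$ of the perpendicular bisector of this pair, and leave the others in place. Every term on the right is nonnegative, and one equals $\lambda_{ij}$. Hence
$$\lambda_{ij}\le MN. \tag{15}$$
This holds at every critical point.

*(b) Compression in every direction.* With $z:=(\ell-d)/(d-r)$, we have $\alpha=z^m$ and $|\alpha'|=mz^{m-1}(1+z)^2/(\ell-r)$. Considering $z\le1$ and $z\ge1$ separately and using (15), we get
$$\ell|\alpha'(d_{ij})|\le Cm\big(1+\lambda_{ij}^{1+1/m}\big)\le Cm\big(1+N^{1/m}\lambda_{ij}\big).$$
Since (12) is nonnegative,
$$\frac{p_i}{\ell}\le M+\sum_j\Big(|\alpha'(d_{ij})|+\frac{\lambda_{ij}}{d_{ij}}\Big)(a\cdot e_{ij})^2.$$
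Put $\Gamma:=mN^{1/m}$. For every robot $i$ and every unit vector $a$, it follows that
$$p_i\le C\Gamma\Big(1+\sum_j\lambda_{ij}|a\cdot e_{ij}|\Big). \tag{16}$$

*(c) Robots need pressure to be held in place.* Let $\mathcal C$ be the union of $Z$ and the saddles. For $l\ge0$, put $\delta_l:=\delta(1-2^{-l})$ and
$$I_l:=\{i:\operatorname{dist}(x_i,\mathcal C)\ge\delta_l\},\qquad N_l:=|I_l|,$$
$$P_l:=\sum_{i\in I_l}p_i,\qquad Q_l:=N_l+\ell P_l.$$
Fix $l$. Let $\zeta:\mathbb R^n\to[0,1]$ have Lipschitz constant $2^{l+1}/\delta$, vanish where $\operatorname{dist}(\cdot,\mathcal C)\le\delta_l$, and equal $1$ where this distance is at least $\delta_{l+1}$. Write $\zeta_i:=\zeta(x_i)$.

Apply (11) to the displacements $\zeta_i\nabla W(x_i)$. The norm $|\nabla W|$ has a positive lower bound where $\operatorname{dist}(\cdot,\mathcal C)\ge\delta/2$, so the left side is at least $N_{l+1}/C$. The field $\zeta\nabla W$ has Lipschitz constant at most $C2^l$, and only contacts with an end in $I_l$ contribute to the right side. Therefore
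$$N_{l+1}\le C2^l\ell P_l. \tag{17}$$

*(d) Pressure needs many robots.* Suppose $N_l\ge1$. Apply Lemma 2 to the robots in $I_l$. For the other robots, put $v_i=0$ and choose any unit vector $a_i$. Every contact with an end in $I_l$ satisfies
$$e_{ij}\cdot(\zeta_iv_i-\zeta_jv_j)\ge\frac{\zeta_i|a_i\cdot e_{ij}|+\zeta_j|a_j\cdot e_{ij}|}{2N_l^{1/n}}-C2^l\ell. \tag{18}$$
If both ends are in $I_l$, this follows from (13) and the identity
$$\zeta_iv_i-\zeta_jv_j=\tfrac12(\zeta_i+\zeta_j)(v_i-v_j)+\tfrac12(\zeta_i-\zeta_j)(v_i+v_j).$$
If $j\notin I_l$, then $\zeta_j=0$ and $\zeta_i\le C2^l\ell$, so (18) holds after enlarging $C$.

Now apply (11) to the displacements $\zeta_iv_i$. By (18),
$$\sum_{i\in I_{l+1}}\sum_j\lambda_{ij}|a_i\cdot e_{ij}|\le CN_l^{1/n}\big(N_l+2^l\ell P_l\big).$$
Summing (16) over $I_{l+1}$, with $a=a_i$, gives
$$P_{l+1}\le C2^l\,\Gamma\,Q_l^{1+1/n}. \tag{19}$$
This also holds if $N_l=0$. The same argument for the whole team, with $\zeta\equiv1$, has no error term in (18). It gives the isoperimetric inequality
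$$P_0\le C\,\Gamma N^{1+1/n}. \tag{20}$$

*(e) Iteration.* By (17) and (19),
$$Q_{l+2}\le C2^l\ell P_{l+1}\le C4^l\ell\,\Gamma\,Q_l^{1+1/n}.$$
Put $q_l:=Q_{2l}/N$. Condition (14) reads $\ell\,\Gamma N^{1/n}\le c_0$. Hence, for a constant $C_1$,
$$q_0\le1+C_1c_0,\qquad q_{l+1}\le C_1c_0\,16^l\,q_l^{1+1/n}.$$
Choose $c_0$ with $2C_1c_0\le16^{-n}$. Induction gives $q_l\le2\cdot16^{-nl}$. The integers $N_l$ therefore vanish for large $l$, so every robot is at distance less than $\delta$ from $\mathcal C$.

*(f) Saddles.* Suppose that some robots lie within $\delta$ of a saddle. They have no contact with the rest of the team. Translating them together along the negative direction of $\nabla^2W$ leaves the repulsive energy unchanged and gives $E$ a negative second derivative. This contradicts $\nabla^2E\succeq0$. ∎

We return to the path and treat the jams inside the tube.

**Lemma 4.** *Under C1 and C2, let $x$ be a critical point of $E$ with all robots in $\mathcal T_\delta$. Then the two ends of every contact have the same value of $\omega$. If there is a contact, $\nabla^2E(x)$ has a negative eigenvalue.*

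*Proof.* The segment joining the ends of a contact lies in $\mathcal T_{2\delta}$. The total variation of $\omega$ along it is at most $(1+\varepsilon)\ell<R$. Some open arc of $\mathbb R/L\mathbb Z$ of length $L/N\ge R$ contains none of the values $\omega(x_i)$. No contact segment can reach the midpoint of this arc.

Cut the tube at that midpoint, so that $\omega$ becomes real valued, and define $v:=e^{\omega}J\tau$. By (1),
$$\nabla J=-f''-(f'''\cdot\phi)\tau/J,\qquad D\tau=f''\tau^{\mathsf T}/J.$$
Consequently
$$Dv=e^\omega\Big[\Big(1-\frac{f'''\cdot\phi}{J}\Big)\tau\tau^{\mathsf T}+f''\tau^{\mathsf T}-\tau f''^{\mathsf T}\Big].$$
The last two terms form a skew-symmetric matrix. By (2),
$$a^{\mathsf T}(Dv)a\ge\tfrac12e^\omega(a\cdot\tau)^2\qquad\text{for all }a\in\mathbb R^n. \tag{21}$$

Apply (11) with $v_i=v(x_i)$. The left side is zero because $\phi\cdot\tau=0$. Integrating (21) along each contact segment shows that every term on the right is nonnegative, so all these terms vanish. Thus $e_{ij}\cdot\tau=0$ along every contact segment, and $\omega$ is constant on it.

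Finally, suppose $p_i>0$. Equilibrium gives $|\phi(x_i)|\le p_i$. Take $a=\tau(x_i)$ in (12). By (1), (2) and C2, the result is
$$-\frac{f''\cdot\phi}{J}-\sum_j\frac{\lambda_{ij}}{d_{ij}}\le\Big(2\kappa-\frac1\ell\Big)p_i<0.\qquad∎$$

Put $E_0:=\min\{r^2/8,\ \inf_{\mathbb R^n\setminus\mathcal T_\delta}W\}>0$. If two robots in the tube have the same $\omega$, one of them has $|\phi|>r/2$. Hence
$$E(x)<E_0\ \Longrightarrow\ \text{all }x_i\in\mathcal T_\delta\text{ and the }\omega(x_i)\text{ are distinct}. \tag{22}$$

**Lemma 5.** *Under C1 and C2, there is $\mu_0>0$ such that every jam of at most $L/R$ robots has $E\ge E_0$ and a Hessian eigenvalue at most $-\mu_0$.*

*Proof.* A jam inside $\mathcal T_\delta$ has a contact, since otherwise $\phi(x_i)=0$ for all $i$ and $E=0$. By Lemma 4 and (22), it has a negative Hessian eigenvalue and $E\ge E_0$. A jam with a robot outside $\mathcal T_\delta$ also has $E\ge E_0$. It has a negative eigenvalue by Lemma 3, because C1 and C2 imply (14).

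It remains to show that the jams of each team size form a compact set. By (15), their pairwise distances stay away from $r$. Each connected component of the contact graph has diameter at most $N\ell$, and the vectors $\nabla W(x_i)$ sum to zero over it. This is impossible far from the origin, where $\nabla W(x)=x/|x|$. The jams thus lie in a compact subset of $\mathcal F$, and they form the closed set $\{\nabla E=0,\ E\ge E_0\}$. The lowest eigenvalue is continuous and there are finitely many team sizes, so $\mu_0$ exists. ∎

### B. Step 2: Avoidance of Jams

The closed loop is not a gradient flow. Part of the team could approach a jam while the rest keeps circulating, and the next lemma allows for this. Call a jam *reduced* if each of its robots either has positive pressure or sits at a saddle of $W$.

**Lemma 6.** *Under C1 and C2, every solution starting in $\mathcal F$ exists and stays in $\mathcal F$ for all $t\ge0$. Along it, $E$ is nonincreasing, $\nabla E\to0$, and $\int_0^\infty|\nabla E|\,dt<\infty$.*

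*If $E$ does not tend to $0$, there is a nonempty set $A\subset\mathcal V$ such that*

1. *$x_A:=(x_i)_{i\in A}$ converges to a reduced jam of the subteam $A$, whose energy equals $\lim E$;*
2. *for $i\notin A$, $\operatorname{dist}(x_i,\mathcal P)\to0$ and $\liminf d_{ij}\ge\ell$ for all $j\ne i$.*

*Proof.* Suppose that $V_i\ne0$ and that $\{i,j\}$ is a contact. Then $\nu(\sigma(x_i,x_j))\ne0$ by (7). By (3), $\sigma(x_i,x_j)\le(1+\varepsilon)\ell\le r_2$, so $\sigma(x_i,x_j)<-r/3$. Using (3) again gives $\tau(x_i)\cdot(x_i-x_j)\ge r/4$. Hence $\tau(x_i)\cdot e_{ij}\ge1/8$.

Thus the propagating term never tightens a contact. Also, since $\tau(x_i)\cdot\nabla_iE=-\sum_j\lambda_{ij}\,\tau(x_i)\cdot e_{ij}$, we have
$$V_i\ne0\ \Longrightarrow\ p_i\le8|\nabla_iE|. \tag{23}$$

The field $V$ preserves each $W(x_i)$ and does not increase any $U(d_{ij})$. Therefore
$$\dot E\le-\sum_i\nabla_iE\cdot\operatorname{sat}(k\nabla_iE)\le0. \tag{24}$$
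The solution stays in a compact sublevel set, so it is global and collision free. On that set, $\dot E\le-c|\nabla E|^2$ for some $c>0$.

Let $E_\infty:=\lim E$. The Łojasiewicz inequality [19] states that a $C^1$ subanalytic function satisfies $|E-E(x^0)|^s\le C|\nabla E|$ near each point $x^0$, for some $s\in(0,1)$. Covering the compact set $\{E=E_\infty\}$ by finitely many such neighborhoods gives $(E-E_\infty)^s\le C|\nabla E|$ for large $t$. While $E>E_\infty$, it follows that
$$\frac{d}{dt}(E-E_\infty)^{1-s}\le-c'|\nabla E|$$
with $c'>0$. If $E$ reaches $E_\infty$, then $\nabla E=0$ from that time on. In both cases $|\nabla E|$ is integrable. It is uniformly continuous in $t$, so it tends to zero.

The derivative of each $W(x_i)$ is now integrable. The derivative of each $U(d_{ij})\ge0$ is an integrable function plus a nonpositive one. All these quantities therefore converge. Let $A$ consist of the robots $i$ for which $W(x_i)$ or some $U(d_{ij})$ has a positive limit. Statement 2) is immediate, and $A\ne\emptyset$ if $E_\infty>0$.

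Let $i\in A$. If $\lim p_i>0$, then $V_i=0$ for large $t$ by (23). Otherwise $\nabla W(x_i)\to0$ and $\lim W(x_i)>0$, so $x_i$ approaches the set of saddles, which lie outside $\mathcal T_{2\delta}$. Again $V_i=0$ for large $t$. In both cases $\dot x_i$ is integrable, so $x_A$ converges. The forces between $A$ and its complement tend to zero, so the limit is a reduced jam with energy $E_\infty$. ∎

The following lemma adapts the principle that descent avoids strict saddles (see, e.g., [20]). We give a direct cone argument because the robots outside $A$ need not converge.

**Lemma 7.** *Under C1–C3, the initial states for which $E$ does not tend to $0$ form a null set.*

*Proof.* Fix a nonempty $A\subset\mathcal V$ and a reduced jam $z$ of this subteam, and put $B:=\mathcal V\setminus A$. For small $\rho\ge0$, let $\mathcal K_\rho\subset\mathcal F$ be the compact set defined by
$$|x_A-z|\le\rho,\qquad \operatorname{dist}(x_i,\mathcal P)\le\rho,\qquad d_{ij}\ge\ell-\rho\qquad(i\in B,\ j\ne i).$$
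Let $\mathcal S_\rho$ be the closed set of states whose forward orbit stays in $\mathcal K_\rho$. We claim that $\mathcal S_\rho$ is null for some $\rho>0$. The sets $\mathcal K_\rho$ decrease to $\mathcal K_0$, so we may assume that $\mathcal K_0\ne\emptyset$.

On $\mathcal K_0$ we have $\nabla E=0$ and
$$DX=-k\operatorname{diag}(H_A,H_B)+DV.$$
Here $H_A$ is the Hessian of the subteam energy at $z$, and $H_B=\operatorname{diag}(\nabla^2W(x_i))_{i\in B}\succeq0$. For $i\in A$, the function $V_i$ vanishes near $\mathcal K_0$, either by (23) or because $z_i$ is a saddle. The rows of $DV$ indexed by $A$ are therefore zero.

Let $-\mu\le-\mu_0$ be the lowest eigenvalue of $H_A$. Split $\xi_A=\xi_u+\xi_c$, with $\xi_u$ in the corresponding eigenspace and $\xi_c$ orthogonal to it. By C3, there is $\gamma\in(\Lambda,k\mu)$ that exceeds all other eigenvalues of $-kH_A$. For $w>0$, define
$$\Theta(\xi)=\xi^{\mathsf T}S\xi:=|\xi_u|^2-|\xi_c|^2-w|\xi_B|^2,$$
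with $S$ symmetric. There is $c>0$, independent of $w$, such that on $\mathcal K_0$
$$\xi^{\mathsf T}S(DX)\xi-\gamma\Theta(\xi)\ge c|\xi_A|^2+w\big[(\gamma-\Lambda)|\xi_B|^2-\Lambda|\xi_A||\xi_B|\big].$$
Fix $w$ so small that the right side is positive definite. By compactness, there is a neighborhood $\mathcal O\subset\mathcal F$ of $\mathcal K_0$ on which
$$\xi^{\mathsf T}S(DX)\xi\ge\gamma\Theta(\xi)\qquad\text{for all }\xi. \tag{25}$$

Let $\xi(t)$ be the difference of two solutions starting in $\mathcal S_\rho$, and suppose $\Theta(\xi(0))>0$. As long as $\Theta(\xi)>0$,
$$|\xi|^2\le(1+1/w)|\xi_A|^2\le4(1+1/w)\rho^2.$$
For small $\rho$, the segment between the two solutions then lies in $\mathcal O$. Integrating (25) along it gives $\dot\Theta\ge2\gamma\Theta$. Hence $\Theta$ stays positive and grows without bound, which contradicts $\Theta\le4\rho^2$.

Fix an eigenvector $\xi_u$. Each line parallel to $(\xi_u,0)$ thus meets $\mathcal S_\rho$ at most once, and Fubini's theorem proves the claim.

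For each $A$, countably many of the open balls with center $z$ and radius $\rho=\rho(z)$ cover all reduced jams. By Lemma 6, a solution with $\lim E>0$ lies in one of the corresponding sets $\mathcal S_\rho$ at some integer time. Each flow map is a $C^1$ diffeomorphism onto its image, so preimages of null sets are null. A countable union completes the proof. ∎

### C. Step 3: Formation of the Platoon

**Lemma 8.** *Under C1 and C2, every solution with $E\to0$ forms a collision-free platoon whose phases are pairwise at least $h$ apart.*

*Proof.* All robots tend to $\mathcal P$, and $\liminf d_{ij}\ge\ell$. By (22), the cyclic order is eventually constant. Relabel the robots and lift their parameters $\omega_i:=\omega(x_i)$ so that
$$\omega_1<\dots<\omega_N<\omega_{N+1}:=\omega_1+L.$$
The gaps $g_i:=\omega_{i+1}-\omega_i$, indexed cyclically, satisfy $\liminf g_i\ge\ell$.

For large $t$, only the next robot ahead can affect $\beta_i$, because $\ell>2r/3$ and $2\ell>h$. If $g_i<h$, that robot is closer than $r_4$, so its factor in (7) is $\nu(g_i)$. Since $\nabla\omega\cdot T=1$ near the path,
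$$\dot\omega_i=\nu(g_i)+\eta_i(t),\qquad |\eta_i|\le2k|\nabla_iE|. \tag{26}$$
This is a first-order car-following model [21] with an integrable perturbation.

Put $\nu_i:=\nu(g_i)$ and $G:=\sum_i\int_{g_i}^\infty(1-\nu)\ge0$. Then
$$\dot G=-\tfrac12\sum_i(\nu_{i+1}-\nu_i)^2+\sum_i(\nu_i-1)(\eta_{i+1}-\eta_i).$$
The second sum is integrable, and hence so is the first. Barbalat's lemma gives $\nu_{i+1}-\nu_i\to0$. At every time, some gap is at least $L/N\ge R>h$, so some $\nu_i$ equals $1$. Thus $\nu_i\to1$ and $\liminf g_i\ge h$ for all $i$.

It remains to prove that the phases converge. Choose $t_q\to\infty$ such that $g_i(t_q)\to g_i^*\ge h$ for all $i$. Choose numbers $c_1,\dots,c_{N+1}$ with $c_{i+1}-c_i=g_i^*$, and put $y_i:=\omega_i-t-c_i$, so that $y_{N+1}=y_1$.

By (26), $\dot y_i\le|\eta|$ for all $i$. If $y_i$ is minimal, then $g_i=g_i^*+y_{i+1}-y_i\ge h$, so $\dot y_i\ge-|\eta|$. For $t\ge t_q$, every $y_i(t)$ therefore lies in
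$$\Big[\min_jy_j(t_q)-\int_{t_q}^\infty|\eta|,\ \ \max_jy_j(t_q)+\int_{t_q}^\infty|\eta|\Big].$$
The length of this interval tends to zero as $q\to\infty$. Hence $\omega_i-t$ converges to some $\theta_i$, and $\theta_{i+1}-\theta_i=g_i^*\ge h$.

This proves Claims 1) and 3) of Definition 2. Claim 2) follows from (10), since $\beta_i\to1$ and $\nabla E\to0$. Claim 4) is part of Lemma 6. ∎

**Theorem 1.** *Let $\mathcal P$ satisfy Assumption 1, and fix $R/r=\varrho\in(1,2]$. There is $r_0>0$ such that, for every $r\le r_0$, there is $k_0$ with the following property. For all $k\ge k_0$ and all $N\le L/R$, the law (8) with $m=3$ achieves P1. More precisely:*

1. *From every state in $\mathcal F$, the robots never collide and their speeds are at most $5/2$.*
2. *From an open set $\mathcal G\subset\mathcal F$ with null complement, they form a collision-free platoon with limiting arc gaps at least $h$.*
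3. *The ordering is locally constant on $\mathcal G$, and each of the $(N-1)!$ cyclic orders occurs on a nonempty open set.*

*Proof.* Choose $r_0$ and $k_0$ by Remark 1. Statement 1) follows from (8) and Lemma 6.

Let $\mathcal G$ be the set of initial states with $E\to0$. Its complement is null by Lemma 7, and its solutions form platoons by Lemma 8. By Lemmas 5 and 6, $E\to0$ exactly when $E<E_0$ at some finite time, so $\mathcal G$ is open. By (22), the cyclic order is fixed from that time on, so it is locally constant on $\mathcal G$. Finally, (8) commutes with relabeling of the robots, so every cyclic order occurs. ∎

**Remark 2.** The law does not depend on $N$. If a given set of robots leaves the workspace at a given time, the others still form a platoon from almost every initial state. Indeed, preimages of null sets under the flow map and under coordinate projections are null.

## IV. Larger Swarms and Limitations

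### A. Swarms Near the Packing Limit

A platoon has of order $1/r$ members. Lemma 3 remains valid for far larger teams, and its target may be a point, a surface or a region.

**Theorem 2.** *Let $W$ be a guiding potential for a compact set $Z\subset\mathbb R^n$, let $\delta>0$, and fix $R/r=\varrho\in(1,2]$. There is $c>0$ with the following property. Suppose that $N\ge2$ and*
$$rN^{1/n}\ln N\le c, \tag{27}$$
*and take $m=\max\{2,\lceil\ln N\rceil\}$ in (6). Then, for every $k>0$, the law $u_i=-\operatorname{sat}(k\nabla_iE)$ keeps $\mathcal F$ invariant. From almost every state in $\mathcal F$, each robot converges to a point at distance less than $\delta$ from $Z$.*

*Proof.* We have $N^{1/m}\le e$, $m\le3\ln N$ and $\ell\le2r$. Thus (27) implies (14) for small $c$.

With $V=0$, inequality (24) and the Łojasiewicz argument of Lemma 6 show that every solution stays in $\mathcal F$ and has finite length. It therefore converges to a critical point of $E$.

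The cone argument of Lemma 7, with $A=\mathcal V$ and $\Lambda=0$, applies to every critical point with a negative Hessian eigenvalue, for every $k>0$. Almost every solution thus has a limit at which $\nabla^2E\succeq0$. Lemma 3 completes the proof. ∎

**Remark 3.** If $N\ge2$ disjoint balls of diameter $r$ have their centers within $\delta$ of $Z$, then $rN^{1/n}\le C(Z,\delta)$ by volume comparison. Condition (27) is therefore optimal up to its constant and the factor $\ln N$.

### B. Limits on Any Law

**Proposition 1.** *Let $\mathcal P$ satisfy Assumption 1.*

1. *If $N$ robots approach $\mathcal P$ without collisions and $N\ge2$, then $N\le L/r$.*
2. *For $N\ge3$, no law with unique solutions that commutes with relabeling can form a platoon from every state in $\mathcal F$ with a locally constant ordering.*

*Proof.* In any limiting configuration, consecutive robots on the path are joined by a chord of length at least $r$. Each of the $N$ arcs between them has at least this length, which gives 1).

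The set $\mathcal F$ is connected for $n\ge2$, because a configuration can be dilated and then rearranged one robot at a time. A locally constant ordering would therefore be constant. However, exchanging two robots changes the cyclic order when $N\ge3$. This gives 2). ∎

**Remark 4.** Some restriction on $r$ is necessary, because a long path coiled inside a ball of diameter $r$ cannot hold two robots. Transversal self-intersections must be excluded for every continuous law of the form (5), since a lone robot would need two different velocities at the crossing. Theorem 1 thus does not cover the self-intersecting paths of [4].

## V. Conclusion

A GVF combined with short-range repulsion and braking lets small anonymous robots order themselves on any $C^3$, piecewise analytic, simple closed path. For large gain, the platoon forms without collisions from almost every start, and the admissible team size is within the factor $R/r$ of the capacity of the path. The reason is that every jam of such a team is unstable.

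Our thresholds $r_0$ and $k_0$ are not explicit, and we give no convergence time. Quantitative bounds, vehicle dynamics, and an extension to self-intersecting paths by means of a virtual coordinate remain open.

## Appendix: Proof of Lemma 1

The function $D:=\frac12\operatorname{dist}(\cdot,\mathcal P)^2$ is subanalytic. On a small tube it is $C^3$ and has no critical point off $\mathcal P$. In a shell of this tube, blend $D$ into a $C^\infty$ function that is close to it in $C^1$. This creates no critical point. A suitable sublevel set $K$ of the resulting function is a compact neighborhood of $\mathcal P$ with smooth boundary.

Let $\mathbb B$ be a large closed ball centered at the origin, and let $Y$ be the closure of $\mathbb B\setminus K$. Extend the function over $Y$ as a Morse function that equals $|x|$ near $\partial\mathbb B$ and whose interior values lie strictly between its two boundary values.

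Since $\mathbb B$ is connected, every component of $Y$ meets $\partial K$, that is, $H_0(Y,\partial K)=0$. Under this hypothesis, all critical points of index $0$ can be cancelled against critical points of index $1$ without changing the function near $\partial Y$ [22, Theorem 8.1]. The same device is used in [13]. Extending by $|x|$, we obtain a $C^2$ function $W_1$ with all the required properties except possibly subanalyticity. Its critical points off $\mathcal P$ are nondegenerate.

Choose a subanalytic $C^2$ cutoff $\chi$ with compact support in $\mathbb R^n\setminus\mathcal P$, equal to $1$ wherever $W_1$ is not given by $D$ or by $|x|$. Piecewise polynomial functions of $D$ and of $|x|^2$ provide such a cutoff. Let $\pi$ be a polynomial close to $W_1$ in $C^2$ on the support of $\chi$, and put
$$W:=(1-\chi)W_1+\chi\pi.$$
This function is subanalytic and agrees with $W_1$ near $\mathcal P$ and near infinity. If the approximation is close enough, $W$ is positive off $\mathcal P$, the nondegenerate critical points persist with their indices, and no new ones appear. Thus $W$ is the required guiding potential. ∎
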